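# A GLOBAL SADDLEPOINT FORMULA FOR SMOOTH MINIMUM CONTRAST ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Field's tilting argument approximates the intensity of the roots of an estimating equation. When there are several roots, it need not describe the one which minimises the contrast. We obtain a formula for the density of the global minimiser with relative error $O(n^{-\kappa})$, for some $\kappa>0$, uniformly on compact sets of attainable interior parameter values. The observations are IID, the parameter set is compact and convex, and the contrast satisfies smoothness, identifiability, moment and unique continuation conditions, which we verify for Student and Gaussian kernel contrasts. Nothing is assumed about the competing minima, which may be degenerate or form a continuum. Under a stronger identifiability condition we determine when Field's formula is correct, and when the prefactor decays faster than every power of $n$. Such decay occurs in the far tail of a standard robust location estimator for normal data in three dimensions.

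*Key words and phrases:* Gaussian process, large deviations, local limit theorem, M-estimator, multiple roots, tilting.

## 1. Introduction

Let $X_1,\dots,X_n$ be IID random vectors and let $\beta$ range over a set $\Omega\subset\mathbb R^p$. The minimum contrast estimator $\hat\beta$ minimises

$$\gamma(\beta)=\sum_{i=1}^n\rho(X_i,\beta)\tag{1.1}$$

over $\Omega$. Field (1982) approximated its density at a point $b$ by tilting the distribution of the data until the score $\nabla\gamma(b)$ has mean zero; see also Daniels (1983). Skovgaard (1990), Jensen and Wood (1998) and Almudevar, Field and Robinson (2000) made this rigorous for the *intensity* of local minima or of roots. The intensity describes $\hat\beta$ when the root is unique. Jensen and Wood showed that it also does so near the true parameter, for probabilities and up to an exponentially small additive error.

Three problems remain when $\gamma$ may have several local minima.

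(a) Is $\hat\beta$ almost surely unique, and does it have a density?

(b) What is that density, with vanishing relative error, at a point which need not be near the true parameter?

(c) When is Field's formula correct, and what can happen when it is not?

Jensen and Wood raised both parts of (a), and expected the density to be too complicated to use. Our main result, Theorem 2.2, answers (b) for smooth contrasts on a compact convex $\Omega$, under Assumptions (A1)–(A5) below. The formula has the same shape as Field's. The tilt is taken from a larger class, and the determinant of the mean Hessian is replaced by an expectation for a Gaussian process. Problem (c) then becomes a question about that process.

The difficulty in (b) is that $\hat\beta=b$ imposes one inequality $\gamma(\beta)\ge\gamma(b)$ for each $\beta$, and infinitely many of these can be active. The answer is sensitive to changes of order one in a sum whose fluctuations are of order $n^{1/2}$. Even after tilting it can be smaller than every power of $n$, so a central limit theorem with polynomial additive error is not enough. Theorem 2.4 shows that this happens for normal data.

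Logarithmic asymptotics for estimators are given by Kester and Kallenberg (1986) and Arcones (2006). Our tilt is the entropy projection of Csiszár (1984), or the dominating point of Ney (1983), Einmahl and Kuelbs (1996) and Kuelbs (2000). That theory expresses a large deviation probability as an exponential factor times a tilted expectation. Our task is to evaluate the expectation, at the level of densities and with no regularity of the constraint set at the dominating point.

The closest results on competing minima concern high minima of processes which are exactly Gaussian. Chakrabarty and Samorodnitsky (2018) and Dębicki, Hashorva and Novikov (2026) obtain exact asymptotics for finite contact sets under local conditions. The latter paper and Wu, Chakrabarty and Samorodnitsky (2019) also connect infinite contact sets with small deviations. Section 4 uses Gaussian regression as these authors do. Log-concavity in the level was used by Hashorva and Novikov (2026), and it plays a similar role here. Our local limit theorem uses the classical contour shift, as do the growing-dimension results of Tang and Reid (2021) and Katsevich (2025).

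For (a), Cox (2020) gives a general uniqueness criterion, and Hillier and Armstrong (1999) give an exact density formula when uniqueness is assumed. Our short treatment combines the dimension count of Sontag (2002) with differentiation of the minimum value in the data, a device also used by Wang (2026).

Section 2 states the main results. Section 3 proves the existence theorem and the density formula, and Section 4 finds the order of the prefactor. Section 5 treats Student and Gaussian kernel contrasts. In Section 6 we return to Field's formula.

## 2. Main results

### 2.1 *Framework and notation*

The observations have distribution $P$ on an open set $\mathcal X\subseteq\mathbb R^d$, and $X$ denotes a generic observation. The set $\Omega$ is compact and convex with non-empty interior, and $\Omega'$ is a bounded open set containing it. We write $\rho_x=\rho(x,\cdot)$ and $\psi_b(x)=\nabla\rho_x(b)$, where $\nabla$ refers to $\beta$.

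For $u\in C^2(\Omega)$, let $\|u\|$ be the largest value on $\Omega$ of $|u|$, $|\nabla u|$ and the operator norm of $\nabla^2u$. For an interior point $b$ put

$$T_bu(\beta)=u(\beta)-u(b)-(\beta-b)\cdot\nabla u(b),\qquad q_b(\beta)=\tfrac12|\beta-b|^2 .$$

Thus $|T_bu|\le\|u\|q_b$. Inequalities between functions are understood to hold throughout $\Omega$, and we often drop the subscript $b$.

**DEFINITION 2.1.** An interior point $b$ of $\Omega$ is *attainable* if, for some finite sample $y$, it is the unique minimiser of $\gamma$, the matrix $\nabla^2\gamma(b)$ is positive definite, and $\partial\nabla\gamma(b)/\partial y$ has rank $p$. The set of attainable points is denoted by $\Omega^*$.

Let $\mathcal C_b$ be the cone of continuous linear functionals $\mathcal A$ on $C^2(\Omega)$ such that $\mathcal Au\ge0$ whenever $b$ minimises $u$. These have the Lévy–Khintchine form (compare Courrège (1965))

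$$\mathcal Au=\zeta\cdot\nabla u(b)+\mathcal Lu,\qquad \mathcal Lu=\operatorname{tr}\{M\nabla^2u(b)\}+\int_{\Omega\setminus\{b\}}Tu\,d\mu ,\tag{2.1}$$

where $M$ is non-negative definite and $\mu$ is a positive measure with $\int q\,d\mu<\infty$. To see this, use polar coordinates $\beta=b+rv$. The ratio $Tu/q$ extends continuously to $r=0$, with value $v\cdot\nabla^2u(b)v$. The functional $\mathcal L=\mathcal A\circ T$ is positive on these ratios, which include the constants, so the Hahn–Banach and Riesz theorems give (2.1).

Field's tilt is the case $\mathcal L=0$. We call the points in the support of $\mu$ the *competitors* of $b$.

For $b\in\Omega^*$ define

$$e^{-I(b)}=\min_{\mathcal A\in\mathcal C_b}E\exp(\mathcal A\rho_X).\tag{2.2}$$

From now on $\mathcal A$ denotes a minimiser, which exists by Proposition 3.1. Define $Q=Q_b$ by $dQ/dP=\exp\{\mathcal A\rho_x+I(b)\}$, and put

$$m=E_Q\rho_X,\qquad \Sigma_b=E_Q(\psi\psi^T),\qquad \Gamma=\Sigma_b^{-1}E_Q(\psi\rho_X),\qquad V_x=\rho_x-m-\Gamma\cdot\psi(x).$$

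Here $m$, $\Gamma$ and $V_x$ are functions of $\beta$. Let $W$ be the centred Gaussian process with the covariance of $V_X$ under $Q$, and let $G=nm+n^{1/2}W$. In other words, $G$ is the Gaussian process with the tilted mean and covariance of $\gamma$, conditioned to have zero gradient at $b$. The *prefactor* is

$$K_n(b)=E\Big[\det\{n^{-1}\nabla^2G(b)\}\;e^{-\mathcal AG}\;1\{G(\beta)\ge G(b)\text{ for all }\beta\in\Omega\}\Big].\tag{2.3}$$

None of $Q$, $W$ and $K_n$ depends on which minimiser is used.

Finally, let $f_n(b)$ be the upper limit, as $r\downarrow0$, of $P(|\hat\beta-b|<r)$ divided by the volume of the ball. When $\hat\beta$ has a density, $f_n$ is a version of it which is defined at every point.

### 2.2 *Assumptions*

(A1) $\rho$ is $C^\infty$ on $\mathcal X\times\Omega'$, and $P$ has a density which is bounded away from zero on compact subsets of $\mathcal X$.

(A2) For $\beta\ne\beta'$ in $\Omega'$ and $v\ne0$, each of the functions $\rho(\cdot,\beta)-\rho(\cdot,\beta')$ and $v\cdot\psi_\beta$ has, at every $x$, a non-zero $x$-derivative of some positive order.

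(A3) There is a continuous function $R\ge1$, with $Ee^{tR(X)}<\infty$ for all $t$, such that $|\partial_\beta^\alpha\rho(x,\beta)|\le C_\alpha R(x)$ on $\mathcal X\times\Omega'$ for every multi-index $\alpha$.

(A4) For some $n_0$, the sum $\sum_{i\le n_0}\psi_b(X_i)$ has a density which is bounded uniformly in $b\in\Omega$.

(A5) There are a closed ball $U\subset\mathcal X$ with centre $x_0$, and constants $a\in(0,1]$ and $C$, such that

$$|Y(x)-Y(x_0)|\le CR(x)\big(\max_UY-\min_UY\big)^a,\qquad x\in\mathcal X,$$

whenever $Y(x)=\zeta\cdot\psi_b(x)+\int_{\Omega'}\rho(x,\beta)\,\tau(d\beta)$ with $b\in\Omega$ and $|\zeta|+|\tau|\le1$. Here $\tau$ is a signed measure with total variation $|\tau|$.

(A6) If $\tau$ is a continuous linear functional on $C^4(\Omega)$ such that $\tau(1)=0$ and $\tau(\rho_x)$ does not depend on $x$, then $\tau=0$.

When $\rho$ is analytic and $\mathcal X$ is connected, (A2) says only that the two functions are not constant. Assumption (A5) is a quantitative form of unique continuation. Assumption (A6) is not needed for the density formula.

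### 2.3 *Main results*

**THEOREM 2.1.** *Suppose that* (A1) *and* (A2) *hold and that $n\ge2p+1$. Then, with probability one, $\hat\beta$ is unique and lies in $\Omega^*\cup\partial\Omega$. Its distribution on the interior of $\Omega$ is absolutely continuous.*

**THEOREM 2.2.** *Suppose that* (A1)–(A5) *hold, and put $\kappa=a^2/\{100(d+2)^2\}$. Then, uniformly for $b$ in compact subsets of the open set $\Omega^*$,*

$$f_n(b)=\Big(\frac n{2\pi}\Big)^{p/2}(\det\Sigma_b)^{-1/2}\,e^{-nI(b)}\,K_n(b)\,\{1+O(n^{-\kappa})\}.\tag{2.4}$$

*On each such subset, $\exp(-n^\epsilon)\le K_n(b)\le C$ for every $\epsilon>0$ and all large $n$.*

*Remark* 2.1. The theorem places no condition on $M$, on $\mu$ or on the minima of $m$. In particular, it is uniform across values of $b$ at which competitors appear, split or merge. We have not tried to optimise $\kappa$.

*Remark* 2.2. If $\Omega$ is part of a larger parameter space, restricting the estimator to $\Omega$ changes any probability by at most the probability that the unrestricted estimator leaves $\Omega$. Theorem 2.4 uses this to treat an unrestricted estimator.

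**THEOREM 2.3.** *Suppose that* (A1)–(A6) *hold, and fix $b\in\Omega^*$.*

(i) *If $b$ has infinitely many competitors, then $e^{nI(b)}f_n(b)$ tends to zero faster than every power of $n$.*

(ii) *If $b$ has finitely many competitors, then $e^{nI(b)}f_n(b)\ge n^{-C}$ for some $C$ and all large $n$.*

(iii) *Suppose that $M=0$ and that the competitors are interior points $\beta_1,\dots,\beta_k$, where $k\ge0$. Put $\beta_0=b$, and let $r_j$ be the nullity of $\nabla^2m(\beta_j)$. Then, for large $n$, $f_n(b)$ lies between two positive multiples of $n^\alpha e^{-nI(b)}$, where*

$$\alpha=\tfrac12(p-k-r_0)-\tfrac14(r_1+\dots+r_k).$$

The last theorem concerns the mode of a Gaussian kernel density estimate with fixed bandwidth. This is also a minimum density power divergence estimator of a normal mean (Basu *et al.* (1998)).

**THEOREM 2.4.** *Let the observations be $N(0,\sigma^2I_3)$ with $\sigma>0$, and let $\hat\beta$ maximise $\sum_i\exp(-|X_i-\beta|^2/2)$ over all of $\mathbb R^3$. For every sufficiently large fixed $t$ there are positive constants $J$ and $C$ such that, as $n\to\infty$,*

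$$\exp\{-C(\log n)^4\}\le e^{nJ}P(|\hat\beta|>t)\le\exp\Big\{-\big(\tfrac12-o(1)\big)\frac{(\log n)^2}{\log\log n}\Big\}.$$

This tail probability therefore has no approximation of the usual form $cn^\alpha e^{-nJ}$.

## 3. Proofs of Theorems 2.1 and 2.2

Throughout this section $b$ ranges over a compact set $B\subset\Omega^*$. The letters $c$ and $C$ denote positive constants which do not depend on $b$ or $n$. Except in Theorem 2.1, $n$ is large. We use three standard facts.

(F1) For centred jointly normal variables, $P(|g_j|\le c_j\text{ for all }j)\ge\prod_jP(|g_j|\le c_j)$ (Šidák (1967)).

(F2) If $h$ has Cameron–Martin norm $l$ for a centred Gaussian element $W$, then $P(\|W-h\|\le r)\ge e^{-l^2/2}P(\|W\|\le r)$ (see Bogachev (1998)).

(F3) Marginals of a log-concave function on a Euclidean space are log-concave (Prékopa (1973)).

### 3.1 *Some intermediate results*

**PROPOSITION 3.1.** *Under* (A1)–(A3), *$\Omega^*$ is open and the following hold.*

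(i) *There are $c>0$, $k_0$ and a compact $\mathcal X_0\subset\mathcal X$ such that, for $b\in B$ and $|z|\le c$, some sample of at most $k_0$ points of $\mathcal X_0$ has a contrast $u$ with $\nabla u(b)=z$ and $Tu\ge cq$.*

(ii) *The minimum in* (2.2) *is attained, and $\|\mathcal A\|\le C$, $0\le I(b)\le C$ and $\Sigma_b\ge cI_p$. Moreover $\nabla m(b)=0$, $Tm\ge0$ and $\mathcal Am=0$.*

(iii) *$I(b)$ equals the Kullback–Leibler divergence $\mathrm{KL}(Q|P)$. For every $Q'$ with finite divergence, $I(b)\le\mathrm{KL}(Q'|P)-\mathcal A(E_{Q'}\rho_X)$.*

(iv) *$I$ is locally Lipschitz on $\Omega^*$.*

We next introduce coordinates. Multiply $V_x$ by a fixed smooth function which equals one near $\Omega$ and has compact support in $\Omega'$. Expand the product in the real orthonormal trigonometric basis $e_1,e_2,\dots$ of a cube containing $\Omega'$, ordered by frequency. By (A3) and Proposition 3.1, for every $k$,

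$$V_x=\sum_j\xi_j(x)e_j\ \text{ on }\Omega,\qquad|\xi_j(x)|\le C_kj^{-k}R(x),\qquad\|e_j\|\le Cj^2 .\tag{3.1}$$

Likewise $W=\sum W_je_j$, where the $W_j$ are centred and jointly normal with the covariances of the $\xi_j(X)$ under $Q$. Hence $W$ is smooth. By Minkowski's inequality, $\|\sum_{j>l}W_je_j\|$ has $L^r$ norm at most $C_kr^{1/2}(1+l)^{-k}$ for $r\ge1$. Taking $r=n$ gives

$$P\Big\{\Big\|\sum_{j>l}W_je_j\Big\|>C_kn^{1/2}(1+l)^{-k}\Big\}\le e^{-n},\qquad l\ge0.\tag{3.2}$$

For $u\in C^2(\Omega)$ and real $s$ put

$$F_b(u)=\det\nabla^2u(b)\,1\{T_bu\ge0\},\qquad H(u)=e^{-\mathcal Lu}F_b(u),\qquad\Psi(s)=EH(G+sq).$$

Then $0\le H(u)\le\|u\|^p$. Since $\nabla G(b)=0$, we have $\Psi(0)=n^pK_n(b)$.

**PROPOSITION 3.2.** *Under* (A1)–(A3), *for $|s|\le2$, every $\epsilon>0$ and large $n$,*

$$\Psi(s)\ge c\,P(\|W\|\le n^{-1/2})\ge\exp(-n^\epsilon).$$

Now put

$$D=(d+2)/a,\qquad N=\lceil n^\kappa\rceil,\qquad\eta=N^{-10},\qquad\Xi=(\psi,\xi_1,\dots,\xi_N).$$

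Vectors in $\mathbb R^{p+N}$ are written $t=(t_1,t_2)$ with $t_1\in\mathbb R^p$. Let $Z$ be an independent standard normal vector in $\mathbb R^N$, and let

$$S=\sum_{i=1}^n\Xi(X_i)+(0,\eta Z).$$

The score $S_1=\nabla\gamma(b)$ receives no noise. Under $Q$, the vector $S$ has mean zero and a non-singular covariance matrix $\Lambda$, which is block diagonal with blocks $n\Sigma_b$ and $\Lambda_2$. Write $|t|_\Lambda^2=t\cdot\Lambda t$, and let $\phi_\Lambda$ be the $N(0,\Lambda)$ density.

**PROPOSITION 3.3.** *Under* (A1)–(A5), *$S$ has a continuous density $g$ under $Q$. For all $z$, and all $\theta$ with $|\theta|_\Lambda\le N$,*

$$|g(z)-\phi_\Lambda(z)|\le CN^{-1}\phi_\Lambda(0)\exp\big(\tfrac12|\theta|_\Lambda^2-\theta\cdot z\big).$$

Let $\varphi_\epsilon$ be a continuous probability density on $\mathbb R^p$ supported in $\{|z|\le\epsilon\}$, and define

$$f_{n,\epsilon}(b,s)=E\{\varphi_\epsilon(\nabla\gamma(b))\,F_b(\gamma+sq_b)\}.$$

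Write $\hat f_n(b)$ for the main term of (2.4).

**PROPOSITION 3.4.** *Under* (A1)–(A5), *$f_{n,\epsilon}(b,s)=\hat f_n(b)\{1+O(N^{-1})\}$ uniformly in $b\in B$, $0<\epsilon\le1/n$ and $|s|\le1/n$.*

### 3.2 *Proof of Proposition* 3.1

We first note that

$$T_bu\ge2cq_b\quad\text{implies}\quad T_{b'}u'\ge cq_{b'}\ \text{ for all }(b',u')\text{ near }(b,u).\tag{3.3}$$

Indeed, $\nabla^2u'\ge cI_p$ on a fixed small ball about $b$, where Taylor's theorem applies. Outside that ball the claim follows by uniform continuity.

A unique minimum with positive definite Hessian satisfies the hypothesis of (3.3) for some $c$. By the rank condition and the implicit function theorem, the sample in Definition 2.1 can be perturbed to give any small gradient at any nearby point. Hence $\Omega^*$ is open, and (i) follows by compactness.

For any $\mathcal A\in\mathcal C_b$ we have $\|\mathcal A\|\le|\zeta|+\mathcal Lq$. Apply (i) with $z$ of length $c$ in the direction of $\zeta$. Then $\mathcal Au\ge c\|\mathcal A\|$, so $\mathcal A\rho_x\ge c\|\mathcal A\|/k_0$ at some sample point. Half of this bound holds on a ball of fixed radius about that point. By (A1), with a new constant,

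$$E\exp(\mathcal A\rho_X)\ge c\exp(c\|\mathcal A\|).\tag{3.4}$$

The value at $\mathcal A=0$ is one. Weak* compactness and dominated convergence therefore give a minimiser, and (3.4) bounds $\|\mathcal A\|$ and $I(b)$. By strict convexity the function $x\mapsto\mathcal A\rho_x$ is unique, and hence so are $Q$ and $\mathcal AG$.

It follows that $e^{-CR}\le dQ/dP\le e^{CR}$. The first-order conditions for the minimum are $\mathcal Am=0$, and $\mathcal A'm\ge0$ for all $\mathcal A'\in\mathcal C_b$. Taking $\mathcal A'u=u(\beta)-u(b)$ shows that $b$ minimises $m$. Assumption (A2) and compactness give $\Sigma_b\ge cI_p$. This proves (ii).

The equality in (iii) follows from $\mathcal Am=0$, and the inequality from Jensen's inequality.

For (iv), let $h$ be smooth, equal to one on $B$, and compactly supported in the interior of $\Omega$. For $b'$ near $b$, the map $\pi(\beta)=\beta+h(\beta)(b'-b)$ takes $\Omega$ into itself and $b$ to $b'$. So $u\mapsto\mathcal A(u\circ\pi)$ belongs to $\mathcal C_{b'}$, and

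$$e^{-I(b')}\le e^{-I(b)}E_Qe^{C|b-b'|R}\le e^{-I(b)}(1+C|b-b'|).$$

Interchanging $b$ and $b'$ completes the proof. □

### 3.3 *Proof of Proposition* 3.2

Take the sample $x_1,\dots,x_k$ of Proposition 3.1(i) with $z=0$. Its contrast $u$ satisfies $\sum V_{x_i}=u-km$. Let $U_i$ be balls of a small fixed radius about the $x_i$, and put $w=\sum1_{U_i}/Q(U_i)$. Then $E_Q(wV_X)$ is within $c/2$ of $u-km$, and its Cameron–Martin norm is at most $(E_Qw^2)^{1/2}\le C$. Since $Tm\ge0$, the function $h=(8/c)E_Q(wV_X)$ satisfies $T(nm+h)\ge4q$ for large $n$.

On the event $\|n^{1/2}W-h\|\le1$ we therefore have $T(G+sq)\ge q$, so the determinant in $H(G+sq)$ is at least one. Also $\mathcal L(G+sq)\le C$, because $\mathcal Lm=0$. The first inequality now follows from (F2).

By (3.1) and (F1), with $g$ standard normal,

$$P(\|W\|\le n^{-1/2})\ge\prod_jP\big(\|W_je_j\|\le\tfrac12n^{-1/2}j^{-2}\big)\ge\prod_jP\big(|g|\le c_kn^{-1/2}j^k\big).$$

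The last product is at least $\exp(-C_kn^{1/(2k)}\log n)$, and $k$ is arbitrary. □

### 3.4 *Proof of Proposition* 3.3

We need two lemmas.

**LEMMA 3.1.** *If $w$ is a complex function with $|w|\le e^R$, then $\int|E_Q(we^{i\zeta\cdot\psi})|^{2n_0}\,d\zeta\le C$.*

PROOF. Put $w_1=w\,dQ/dP$, and let $g_0$ be the density in (A4). The $n_0$-th power of the expectation is the Fourier transform of

$$g_0(z)\,E\Big\{\prod_{i\le n_0}w_1(X_i)\ \Big|\ \sum_{i\le n_0}\psi(X_i)=z\Big\}.$$

This function has squared $L^2$ norm at most $(\sup g_0)(E|w_1|^2)^{n_0}\le C$. Apply Plancherel's theorem. □

Put $Y_t=t\cdot\Xi$, and let $\sigma_t$ be its standard deviation under $Q$. Then $c|t_1|\le\sigma_t\le C|t|$ and $|t|^2_\Lambda=n\sigma_t^2+\eta^2|t_2|^2$. The next lemma takes the place of a lower bound on the covariance of $\Xi$.

**LEMMA 3.2.** *For all $t$, $x$ and real $\alpha$,*

$$|Y_t(x)|\le C|t|^{1-1/D}\sigma_t^{1/D}R(x),\tag{3.5}$$

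$$\int_U\{1-\cos(Y_t-\alpha)\}\,dx\ge c\min\Big(1,\frac{\sigma_t}{1+|t_2|}\Big)^D.\tag{3.6}$$

PROOF. Let $t\neq0$ and $\omega=\max_UY_t-\min_UY_t$. By orthonormality of the $e_j$, the function $Y_t$ is, up to an additive constant, $C|t|$ times a function of the type in (A5). Since $E_QY_t=0$,

$$|Y_t|\le C|t|^{1-a}\omega^aR,\qquad\sigma_t\le C|t|^{1-a}\omega^a.\tag{3.7}$$

On $U$ the function $Y_t$ has Lipschitz constant at most $C|t|$. Hence $U$ contains two balls of radius $c\omega/|t|$ on which $Y_t$ is within $\omega/4$ of its minimum and of its maximum, respectively. Consider the lines which meet these balls and are parallel to the line through their centres. On each of them, $Y_t$ crosses an interval of length $\omega/2$ inside $U$. The integral of $1-\cos$ over such an interval is at least $c\min(\omega,\omega^3)$, so each line contributes at least $c|t|^{-1}\min(\omega,\omega^3)$. By Fubini's theorem,

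$$\int_U\{1-\cos(Y_t-\alpha)\}\,dx\ge c\Big(\frac\omega{|t|}\Big)^d\min(1,\omega^2)\ge c\Big(\frac{\omega}{1+|t|}\Big)^{d+2}.\tag{3.8}$$

When $|t|=1$ and $\alpha=0$, the left side is at most $C\sigma_t^2$. So $\omega^a\le C\sigma_t^{2/D}\le C\sigma_t^{1/D}$, and (3.5) follows from (3.7) and homogeneity.

By (A2) and compactness, $\omega\ge c|t_1|-C|t_2|$, so $|t|\le C(\omega+|t_2|)$. If $\omega\ge1+|t_2|$, the right side of (3.8) is at least $c$. Otherwise $1+|t|\le C(1+|t_2|)$, and (3.7) gives $\omega/(1+|t|)\ge c\{\sigma_t/(1+|t_2|)\}^{1/a}$. In both cases (3.6) holds. □

We turn to the proposition. For complex $w$, with the dot product extended bilinearly, put

$$\chi(w)=E_Qe^{w\cdot\Xi},\qquad\Phi(w)=\chi(w)^n\exp(\tfrac12\eta^2w_2\cdot w_2),\qquad\Phi_0(w)=\exp(\tfrac12w\cdot\Lambda w).$$

By Fourier inversion of the exponentially weighted laws, it suffices to show that

$$\int|\Phi(\theta+it)-\Phi_0(\theta+it)|\,dt\le CN^{-1}e^{|\theta|_\Lambda^2/2}\int e^{-|t|_\Lambda^2/2}\,dt.\tag{3.9}$$

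The last integral is at least $n^{-N}$, because the eigenvalues of $\Lambda$ are at most $Cn$. Put $L=N^{12}$ and

$$\mathcal T=\{t:\ |t_2|\le L,\ \sigma_t\le L^{-3D}\}.$$

Since $\kappa=1/(100D^2)$, we have $|t|_\Lambda\ge N^2$ outside $\mathcal T$. In particular $\theta\in\mathcal T$. On $\mathcal T$ we have $|t|\le CL$, so (3.5) gives $|Y_t|\le CL^{-2}R$.

*The integral over $\mathcal T$.* Write $Y=Y_\theta+iY_t$, so that $|Y|\le CL^{-2}R$. Splitting according to whether $R\le\log n$, and using (A3), we get

$$|\chi(\theta+it)-1-\tfrac12E_QY^2|\le E_Q(|Y|^3e^{|Y|})\le L^{-1}E_Q|Y|^2+Cn^{-2}.$$

Since $E_Q|Y|^2\le2/L$, taking logarithms yields

$$\Phi(\theta+it)=\Phi_0(\theta+it)\exp\big[O\{L^{-1}(N^2+|t|_\Lambda^2)\}\big].$$

Now $|\Phi_0(\theta+it)|=\exp(\frac12|\theta|_\Lambda^2-\frac12|t|_\Lambda^2)$. Under this weight $|t|^2_\Lambda$ is chi-squared with $p+N$ degrees of freedom. So the integral over $\mathcal T$ satisfies (3.9), even with $N^2/L$ in place of $N^{-1}$.

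*The integral outside $\mathcal T$.* The contribution of $\Phi_0$ satisfies (3.9) by Markov's inequality for the same chi-squared variable. For $\Phi$, we have $\Phi(\theta)\le2e^{|\theta|^2_\Lambda/2}$ and

$$|\Phi(\theta+it)|=\Phi(\theta)\,r(t)^n\,e^{-\eta^2|t_2|^2/2},\qquad r(t)=|\chi(\theta+it)|/\chi(\theta)\le1 .$$

As $\chi(\theta)\ge1$, Lemma 3.1 gives $\int r(t)^{2n_0}dt_1\le C$ for every $t_2$. Thus the region $|t_2|>L$ contributes at most $C\Phi(\theta)e^{-N^4/4}(C/\eta)^N$.

In the remaining region $|t_2|\le L$ and $\sigma_t>L^{-3D}$. The probability measure $e^{Y_\theta}dQ/\chi(\theta)$ has density at least $c$ on $U$. Applying (3.6) with $\alpha=\arg\chi(\theta+it)$ gives

$$1-r(t)\ge cL^{-4D^2}\ge n^{-1/2}.$$

This region therefore contributes at most $C\Phi(\theta)e^{-\sqrt n/2}(C/\eta)^N$. Both $N^4$ and $\sqrt n$ are of larger order than $N\log n$, so (3.9) follows. □

### 3.5 *Proof of Proposition* 3.4

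If $\|u-v\|\le\delta$, then $Tu\le T(v+\delta q)$. The determinant is monotone on non-negative definite matrices, so

$$H(u)\le e^{C\delta}H(v+\delta q)\qquad\text{when }\|u-v\|\le\delta.\tag{3.10}$$

Take $\delta=N^{-5}$ and $\Delta=e^{-N^2/10}$. For $z\in\mathbb R^N$ write $\mathcal Ez=\sum_{j\le N}z_je_j$, so that $\|\mathcal Ez\|\le CN^3|z|$. Define

$$\gamma_N=nm+\mathcal ES_2,\qquad G_N=nm+\mathcal E\{n^{1/2}(W_j)_{j\le N}+\eta Z\},\qquad\Psi_N(s)=EH(G_N+sq).$$

*Step* 1. By (3.2), $\|G-G_N\|\le\delta$ outside an event of probability at most $e^{-n}+P(|Z|>N)$, and $P(|Z|>N)\le2^{N/2}e^{-N^2/4}$. From (3.10) and the Cauchy–Schwarz inequality, for $|s|\le2$,

$$e^{-C\delta}\Psi_N(s-\delta)-\Delta\le\Psi(s)\le e^{C\delta}\Psi_N(s+\delta)+\Delta.\tag{3.11}$$

Together with Proposition 3.2 and the bound $\Psi_N\le Cn^p$, this gives $|\log\Psi_N|\le N$ on $[-1,1]$.

The functional $H$ is log-concave, because $\log\det$ is concave and $\{Tu\ge0\}$ is convex. By (F3), $\log\Psi_N$ is concave. It therefore has Lipschitz constant at most $4N$ on $[-\frac12,\frac12]$. Using (3.11) again,

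$$\Psi_N(\pm\delta)=\Psi(0)\{1+O(N^{-1})\}.\tag{3.12}$$

*Step* 2. Changing measure to $Q$ gives

$$f_{n,\epsilon}(b,s)=e^{-nI(b)+O(1/n)}A,\qquad A=E_Q\{\varphi_\epsilon(S_1)H(\gamma+sq)\}.$$

We have $\gamma=nm+\Gamma\cdot S_1+\sum_iV_{X_i}$. By (3.1), $\|\gamma+sq-\gamma_N\|\le\delta$ whenever

$$|S_1|\le1/n,\qquad\sum_iR(X_i)\le n^2,\qquad|Z|\le N.$$

The first condition holds on the support of $\varphi_\epsilon(S_1)$. Lemma 3.1 and Fourier inversion give, uniformly in $\epsilon$,

$$E_Q\varphi_\epsilon(S_1)\le C,\qquad E_Q\big\{\varphi_\epsilon(S_1)e^{\sum R(X_i)}\big\}\le C^n.$$

Both $H(\gamma+sq)$ and $H(\gamma_N\pm\delta q)$ are at most $n^C\{\sum R(X_i)+|Z|\}^p$. So failure of the other two conditions contributes at most $\Delta$. By (3.10),

$$e^{-C\delta}A_--\Delta\le A\le e^{C\delta}A_++\Delta,\qquad A_\pm=E_Q\{\varphi_\epsilon(S_1)H(\gamma_N\pm\delta q)\}.\tag{3.13}$$

*Step* 3. Let $l=(z\cdot\Lambda^{-1}z)^{1/2}$. In Proposition 3.3 take $\theta=\Lambda^{-1}z$ if $l\le N$, and $\theta=N\Lambda^{-1}z/l$ otherwise. With $u=\Lambda_2^{-1/2}z_2$ we have $|u|\le l$, and so

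$$|g(z)-\phi_\Lambda(z)|\le CN^{-1}\phi_\Lambda(z)+\phi_\Lambda(0)\,e^{-N^2/4}e^{-N|u|/4}.$$

Also $H(nm+\mathcal Ez_2\pm\delta q)\le n^C(1+|u|)^p$, and

$$\int_{\mathbb R^N}(1+|u|)^pe^{-N|u|/4}\,du\le\int_{\mathbb R^N}e^{-N|u|/8}\,du\le(16N^{-1/2})^N\le1.$$

Since $\Lambda$ is block diagonal, integration gives

$$A_\pm=(2\pi n)^{-p/2}(\det\Sigma_b)^{-1/2}\big[\Psi_N(\pm\delta)\{1+O(N^{-1})\}+O(\Delta)\big].$$

Combine this with (3.12) and (3.13). The terms in $\Delta$ are negligible because $\Psi(0)\ge e^{-N}$. □

### 3.6 *Proofs of the theorems*

PROOF OF THEOREM 2.1. Let $h(x,\theta)$ be smooth, with $\theta$ in a manifold of dimension less than $n$. Suppose that $h$ has everywhere a non-zero $x$-derivative of some positive order. We claim that the samples $y$ for which, for some $\theta$, $\partial_xh(x_i,\theta)=0$ for all $i$ form a Lebesgue null set.

For such a pair $(y,\theta)$ there are multi-indices $\alpha_i$ such that $\partial_x^{\alpha_i}h$ vanishes at $(x_i,\theta)$ while its $x$-gradient does not. For each of the countably many choices of $(\alpha_i)$, these conditions define a manifold of pairs $(y,\theta)$ with codimension $n$. Its dimension is less than $nd$, so its projection on $y$ is null. This proves the claim.

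The function $y\mapsto\min_\Omega\gamma$ is locally Lipschitz, and so is differentiable almost everywhere. At a point of differentiability its gradient equals $\partial_y\gamma(\beta)$ for every minimiser $\beta$. The claim, applied to $h=\rho(x,\beta)-\rho(x,\beta')$ with $\beta\ne\beta'$, now gives almost sure uniqueness.

Next apply the claim to $h=v\cdot\psi_\beta(x)$ with $|v|=1$. It shows that, for almost all $y$, the matrix $\partial_y\nabla\gamma(\beta)$ has rank $p$ for every $\beta$. The pairs $(y,\beta)$ with this rank and $\nabla\gamma(\beta)=0$ form a manifold of dimension $nd$. Its projection on $y$ is singular exactly where $\nabla^2\gamma$ is singular. By Sard's theorem, almost surely every root has a non-singular Hessian. Hence $\hat\beta\in\Omega^*\cup\partial\Omega$.

These roots lie on countably many smooth branches $\beta(y)$. Each branch has derivative $-(\nabla^2\gamma)^{-1}\partial_y\nabla\gamma$, of rank $p$, so it pulls null sets back to null sets. This gives absolute continuity. □

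PROOF OF THEOREM 2.2. Let $\hat\beta_\epsilon$ minimise $\gamma(\beta)-z\cdot\beta$, where $z$ is drawn independently from $\varphi_\epsilon$. It is almost surely unique, since the minimum value is differentiable at almost every $z$. An interior point $b$ is the minimiser if and only if $\nabla\gamma(b)=z$ and $T_b\gamma\ge0$. By the area formula for $b\mapsto\nabla\gamma(b)$, the density of $\hat\beta_\epsilon$ on the interior of $\Omega$ is $f_{n,\epsilon}(b,0)$. By Theorem 2.1, $\hat\beta_\epsilon$ converges in distribution to $\hat\beta$ as $\epsilon\to0$.

Fix a large $n$ and $b\in B$. The condition $T_{b'}\gamma\ge0$ is closed in $b'$. By (3.3), it holds for $b'$ near $b$ whenever $T_b\gamma\ge q_b/n$. Fatou's lemma, with domination from (A3), gives

$$f_{n,1/n}(b,-1/n)\le\liminf_{b'\to b}f_{n,1/n}(b',0)\le\limsup_{b'\to b}f_{n,1/n}(b',0)\le f_{n,1/n}(b,0).$$

Apply Proposition 3.4 on a compact neighbourhood of $B$. Both outer terms equal $\hat f_n(b)\{1+O(N^{-1})\}$, and $f_{n,\epsilon}(b',0)/f_{n,1/n}(b',0)=1+O(N^{-1})$. Consequently

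$$f_{n,\epsilon}(b',0)=\hat f_n(b)\{1+O(N^{-1})\}$$

for all $\epsilon\le1/n$ and all $b'$ in a neighbourhood of $b$ which does not depend on $\epsilon$. Integrate over a small ball about $b$, let $\epsilon\to0$, and then shrink the ball. This proves (2.4).

The bounds on $K_n$ follow from Proposition 3.2 and $K_n\le E\|G/n\|^p$. □

## 4. The order of the prefactor

In this section we prove Theorem 2.3. Write $m_0=Tm$ and $W_0=TW$, so that $TG=nm_0+n^{1/2}W_0$. Since $\mathcal Lm=0$, the function $m_0\ge0$ vanishes at every competitor. Assumption (A6) makes $\mathcal A$ unique. Let $\mathcal H$ be the space of $u\in C^4(\Omega)$ with $u(b)=0$ and $\nabla u(b)=0$.

**LEMMA 4.1.** *Let $\mathcal J$ be a continuous linear map of $\mathcal H$ onto a Euclidean space. Then $\mathcal JW_0$ is a non-singular normal vector, and*

$$W_0=W_{\mathcal J}+\ell(\mathcal JW_0),$$

*where $\ell$ is a linear right inverse of $\mathcal J$, and $W_{\mathcal J}$ is independent of $\mathcal JW_0$ and has support $\ker\mathcal J$.*

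PROOF. By Gaussian regression it suffices to show that $W_0$ has support $\mathcal H$. The support is a closed subspace. If a functional $\tau$ vanishes on it, then $\tau(TV_x)=0$ for all $x$. So (A6) applies to $u\mapsto\tau(Tu)-\tau(T\Gamma)\cdot\nabla u(b)$, and shows that $\tau$ vanishes on $\mathcal H$. The Hahn–Banach theorem completes the proof. □

PROOF OF THEOREM 2.3. By Theorem 2.2 we need only estimate $K_n(b)$.

(i) Choose $k$ disjoint closed balls $B_j$ of positive $\mu$-measure which exclude $b$, and let $\mathcal J_ju=\int_{B_j}u\,d\mu$. When $TG\ge0$ we have $\mathcal J_jW_0\ge0$ and $\mathcal LG\ge n^{1/2}\sum\mathcal J_jW_0$. Since $\mathcal JW_0$ has a bounded density,

$$E(e^{-\mathcal LG};\,TG\ge0)\le Cn^{-k/2}.$$

The Cauchy–Schwarz inequality gives $K_n\le Cn^{-k/4}$, and $k$ is arbitrary.

(ii) Let $\beta_1,\dots,\beta_k$ be the competitors, put $\beta_0=b$, and let $\varrho(\beta)=\min_j|\beta-\beta_j|$. Let $\mathcal J$ list the derivatives of orders zero to three at these points, omitting orders zero and one at $b$.

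Every $u\in\ker\mathcal J$ satisfies $|u|\le C\|u\|_{C^4}\varrho^4$, and $\ker\mathcal J$ contains $\prod_j|\beta-\beta_j|^4$. Hence $W_{\mathcal J}\ge\varrho^4$ with positive probability. Independently, $|n^{1/2}\mathcal JW_0-\mathcal Jq|\le\epsilon$ with probability at least $n^{-C}$.

For small $\epsilon$ the second event gives $n^{1/2}\ell(\mathcal JW_0)=q+u_1+u_2$, where $u_1=\ell\mathcal Jq-q$ lies in $\ker\mathcal J$ and $|u_2|\le q/2$. On both events,

$$TG\ge q/2+(n^{1/2}-C)\varrho^4\ge q/2.$$

Also $\mathcal LG\le C$, since $\mathcal L$ vanishes on $\ker\mathcal J$. This proves (ii).

(iii) Here $\mu=\sum\lambda_j\delta_{\beta_j}$ with all $\lambda_j>0$. For $j\ge1$ put $a_j=W_0(\beta_j)$, and write $\nabla W_0(\beta_j)=g_j+g_j'$, with $g_j$ in the kernel of $\nabla^2m(\beta_j)$ and $g_j'$ in its range. Then $\mathcal LG=n^{1/2}\sum\lambda_ja_j$. Put $r=r_1+\dots+r_k$. We must show that $K_n$ has order $n^{-r_0/2-k/2-r/4}$.

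*Upper bound.* Let $\mathcal JW_0=(a_j,g_j)_{j\ge1}$, and suppose that $TG\ge0$. Then $a_j\ge0$. If $v$ is a unit vector in the kernel of $\nabla^2m(\beta_j)$, non-negativity of $m_0$ forces $m_0(\beta_j+sv)\le Cs^4$. Evaluating $TG$ at $\beta_j\pm n^{-1/4}v$ therefore gives

$$n^{1/4}|g_j|\le C+n^{1/2}a_j+\|W_0\|.$$

Put $\Theta=1+n^{1/2}\sum a_j+\|W_{\mathcal J}\|$. Since $\|W_0\|\le\|W_{\mathcal J}\|+C|\mathcal JW_0|$, for large $n$ we obtain $|g_j|\le Cn^{-1/4}\Theta$ and $\|W_0\|\le C\Theta$. The determinant in (2.3) is then at most $Cn^{-r_0/2}\Theta^p$.

Now bound the density of $\mathcal JW_0$ by a constant. Integration over the $g_j$ gives a factor $Cn^{-r/4}\Theta^r$. Integration over the $a_j\ge0$ against $e^{-\mathcal LG}$, followed by expectation over $W_{\mathcal J}$, gives a factor $Cn^{-k/2}$. This is the required bound.

*Lower bound.* Let $\mathcal JW_0=(a_j,g_j,g_j')_{j\ge1}$. As in (ii), $W_{\mathcal J}\ge2\varrho^2$ with positive probability. For a small fixed $\epsilon$, the independent event

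$$1\le n^{1/2}a_j\le2,\qquad|g_j|\le\epsilon n^{-1/4},\qquad|g_j'|\le\epsilon\qquad(1\le j\le k)$$

has probability at least $cn^{-k/2-r/4}$, and it implies $\|\ell(\mathcal JW_0)\|\le1$.

Suppose that both events occur. Given $\beta$, let $\beta_j$ be the nearest of $\beta_0,\dots,\beta_k$, and put $v=\beta-\beta_j$. With $a_0=0$ and $g_0=g_0'=0$,

$$TG(\beta)\ge nm_0(\beta)+n^{1/2}\{a_j+(g_j+g'_j)\cdot v+|v|^2\}.\tag{4.1}$$

For $j=0$ this is non-negative, and it shows that the determinant in (2.3) is at least $cn^{-r_0/2}$.

Let $j\ge1$. Near $\beta_j$, non-negativity of $m_0$ at $\beta-\nabla m_0(\beta)/C$ gives $|\nabla m_0|^2\le Cm_0$. Hence $|\nabla^2m(\beta_j)v|\le C(m_0^{1/2}+|v|^2)$, and this bound is trivial away from $\beta_j$. For small $\epsilon$ it follows that

$$n^{1/2}|g_j'\cdot v|\le nm_0+C\epsilon^2+\tfrac12n^{1/2}|v|^2,\qquad n^{1/2}|g_j\cdot v|\le\tfrac12\epsilon^2+\tfrac12n^{1/2}|v|^2 .$$

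The right side of (4.1) is thus at least $1-C\epsilon^2>0$. So $TG\ge0$ and $\mathcal LG\le2\sum\lambda_j$, which gives the lower bound. □

## 5. Application to Student and Gaussian kernel contrasts

### 5.1 *Checking the assumptions*

**LEMMA 5.1.** *Assume* (A1)–(A3). *Let $P'$ have a positive density on $\mathcal X$, with $E_{P'}R<\infty$. If $E_{P'}\rho_X$ has a unique minimum at an interior point $b$, with positive definite Hessian, then $b\in\Omega^*$.*

PROOF. By the law of large numbers in $C^2(\Omega)$, there are samples of size $l\to\infty$ with $T\gamma\ge clq$ and $\nabla\gamma(b)=o(l)$. By the proof of Theorem 2.1, there are blocks of $2p+1$ points, lying in a compact set and satisfying the rank condition, whose score sums fill a ball about some point $z_0$.

Under $P'$ the score has mean zero and non-singular covariance, so its values generate $\mathbb R^p$ as a convex cone. With $j=\lfloor\epsilon l\rfloor$, there are therefore $O(j)$ points whose scores sum to $-jz_0+O(1)$. Append these points and $j$ blocks, chosen so that the total score is zero. For small $\epsilon$ the enlarged sample still has $T\gamma\ge clq/2$. □

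The Student contrast with $\nu>0$ degrees of freedom, location $\theta$ and scatter matrix $A$ may be written

$$\rho(x,\beta)=\tfrac12\log\det A+\frac{\nu+d}2\log\frac{\nu+(x-\theta)^TA^{-1}(x-\theta)}{1+|x|^2}.\tag{5.1}$$

The denominator does not affect $\hat\beta$. The parameter is either $(\theta,A)$, or $\theta$ alone with $A=I_d$. The Gaussian kernel contrast is

$$\rho(x,\beta)=-\exp(-|x-\beta|^2/2).\tag{5.2}$$

**PROPOSITION 5.1.** *Let $\mathcal X=\mathbb R^d$, and let $\Omega'$ have compact closure in the natural parameter space. Then* (A1)–(A5) *hold, and $\Omega^*$ is the whole interior of $\Omega$, in each of the following cases:*

(i) *the contrast is* (5.1), *$P$ has a positive $C^1$ density which is bounded together with its gradient, and $E|X|^\epsilon<\infty$ for some $\epsilon>0$;*

(ii) *the contrast is* (5.2) *and $P$ is $N(0,\sigma^2I_d)$.*

*Assumption* (A6) *also holds for* (5.2), *and for* (5.1) *when only the location is estimated.*

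PROOF. Assumptions (A1) and (A3) hold with $R=1$. Both contrasts are analytic, and the functions in (A2) are not constant, so (A2) holds. Lemma 5.1 applies when $P'$ is the Student distribution with parameter $b$, or $N(b,I_d)$, respectively.

(i) The function (5.1) extends analytically in $x$ to real projective space, which is compact and connected. The functions in (A5) are therefore holomorphic and uniformly bounded on a fixed complex neighbourhood of that space. The two-constants theorem, applied along a finite chain of balls starting from $U$, gives (A5).

By compactness there is a $k$ such that, uniformly in $b$ and $|v|=1$, some derivative of $v\cdot\psi_b$ of order between $1$ and $k$ is bounded away from zero near each point of projective space. Van der Corput's estimate (Stein (1993), Chapter VIII, Proposition 5) then gives

$$\Big|\int e^{i\zeta\cdot\psi_b}h\Big|\le C|\zeta|^{-1/k}\|h\|_{C^1},\qquad|\zeta|\ge1,$$

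for $C^1$ functions $h$ on that space. Cutting off the density of $P$ smoothly at radius $l$ shows that $|Ee^{i\zeta\cdot\psi_b}|\le Cl^C|\zeta|^{-1/k}+Cl^{-\epsilon}$. Taking $l$ to be a small power of $|\zeta|$ gives polynomial decay, and hence (A4).

(ii) The map $u\mapsto ue^{-|u|^2/2}$ is at most two-to-one, with Jacobian of modulus $|1-|u|^2|e^{-d|u|^2/2}$. So for small $\epsilon$ the density of $\psi_b(X)$ is bounded in $L^{1+\epsilon}$, uniformly in $b$. Young's inequality gives (A4).

For (A5), let $U$ be the unit ball, and let $\omega$ be the oscillation of $Y$ on $U$. On a line through the origin, $Y'(s)=e^{-s^2/2}h(s)$, where $h$ is entire and $|h(z)|\le Ce^{C|z|}$. Since $Y''$ is bounded, $|h|\le C\omega^{1/2}$ on $[-1,1]$.

The Taylor polynomial of $h$ of degree $k-1$ has error at most $C(C|s|)^ke^{C|s|}/k!$. By Chebyshev's extremal inequality, this polynomial is bounded by $(2+2|s|)^k$ times its maximum modulus on $[-1,1]$. Hence, for every $k\ge1$,

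$$\int|Y'(s)|\,ds\le C^kk^{k/2}(\omega^{1/2}+k^{-k}).$$

For $0<\omega\le1$, take the largest $k$ with $k^k\le\omega^{-1/2}$. The bound is then at most $C\omega^{1/8}$. The other values of $\omega$ are immediate, so (A5) holds.

Finally, in a location model a functional $\tau$ as in (A6) is a compactly supported distribution whose convolution with $e^{-|x|^2/2}$ or $\log(\nu+|x|^2)$ is constant. Away from the origin, the Fourier transforms of these two functions are smooth and non-zero. The transform of $\tau$ is continuous and must vanish there, so $\tau=0$. □

*Remark* 5.1. Case (i) covers misspecified models. On compact parameter sets it also covers tails heavier than the Cauchy, a case left aside by Jensen and Wood ((1998), Subsection 4.2).

### 5.2 *Proof of Theorem* 2.4

Let $\Omega$ be a closed ball about the origin. The idea is that a distant point $b$ must have competitors off the axis through $0$ and $b$. By symmetry it then has whole circles of them. In Steps 1 and 2 the constants do not depend on $\Omega$.

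*Step* 1: *the rate.* Let $Q'$ be a distribution with $s^2=E_{Q'}|X|^2$, and suppose that $b$ minimises $m'=E_{Q'}\rho_X$ over $\{|\beta|\le|b|\}$. We claim that $s^2\ge c|b|^{4/5}$ when $|b|$ is large.

We may assume that $2s\le|b|$. The ball of radius $2s$ has mass at least $3/4$, and is covered by $C(1+s)^3$ unit balls centred in it. Hence

$$c(1+s)^{-3}\le-m'(b)\le Q'(|X|>|b|/2)+e^{-|b|^2/8}\le C(1+s)^2|b|^{-2},$$

which proves the claim.

Apply the claim to $Q_b$ and to the empirical distribution. Since $E\exp\{|X|^2/(4\sigma^2)\}<\infty$, Jensen's and Markov's inequalities give, for large $|b|$ and $t'$,

$$I(b)\ge c|b|^{4/5},\qquad P(|\hat\beta|\ge t')\le\exp(-cnt'^{4/5}).\tag{5.3}$$

Proposition 3.1(iii), with $Q'=N(b,\sigma^2I_3)$, also gives $I(b)\le|b|^2/(2\sigma^2)$.

*Step* 2: *competitors off the axis.* Write $b=|b|\mathbf e$, let $\mathbf e'$ be a unit vector orthogonal to $\mathbf e$, and put $v=1+\sigma^2$. Under $N(z,\sigma^2I_3)$ the mean contrast is $-v^{-3/2}\exp\{-|\beta-z|^2/(2v)\}$.

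Let $Q'$ be the mixture of four such laws with centres $|b|^{1/4}\mathbf e'$, $-|b|^{1/4}\mathbf e'$, $b$ and $b+\mathbf e$, and weights proportional to

$$1,\qquad1,\qquad|b|^{-2},\qquad2|b|\exp\{-(|b|^2+|b|^{1/2}-1)/(2v)\}.$$

The last weight makes $\nabla m'(b)=0$. By convexity, $\mathrm{KL}(Q'|P)\le C|b|^{1/2}$.

Consider the tube of radius one about the axis. There the first, second and fourth terms of $m'$ are $o(|b|^{-2})$, together with their first two derivatives. The third term exceeds its value at $b$ by at least $c|b|^{-2}\min(1,|\beta-b|^2)$. So for large $|b|$ the point $b$ minimises $m'$ on the tube.

Let $\mu'$ be the restriction of $\mu$ to the complement of the tube. Since $|m'-m'(b)|\le1$, (2.1) gives $\mathcal Am'\ge-\mu'(\Omega)$. By Proposition 3.1(iii) and (5.3),

$$\mu'(\Omega)\ge c|b|^{4/5}-C|b|^{1/2}\ge1\tag{5.4}$$

for $|b|\ge t_0$, say.

Now fix $t\ge t_0$. Choose $t'>t+1$ so large that (5.3) gives $P(|\hat\beta|\ge t')\le\exp[-n\{1+t^2/(2\sigma^2)\}]$. Let $\Omega$ have radius $t'+1$, and put $B=\{t\le|b|\le t'\}$ and $J=\min_BI$. Then $0<J\le t^2/(2\sigma^2)$. By Remark 2.2,

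$$P(|\hat\beta|>t)=\int_Bf_n(b)\,db+O(e^{-n(J+1)}),\tag{5.5}$$

where $f_n$ is the density of the estimator restricted to $\Omega$.

*Step* 3: *the upper bound.* Let $b\in B$. By uniqueness of $\mathcal A$, both $Q$ and $\mu'$ are invariant under rotations about the axis. Use cylindrical coordinates $(r,\vartheta,z)$ for $\beta$ and $(r',\vartheta',z')$ for $x$.

The function $m$ does not depend on $\vartheta$. The vector field $\Gamma$ is equivariant, so it has only the angular frequencies $0$ and $\pm1$. Hence, for $j\ge2$,

$$\int e^{ij\vartheta}V_x\,d\mu'=\int e^{ij\vartheta}\rho_x\,d\mu'=-e^{ij\vartheta'}A_j(r',z'),$$

where $A_j$ is real. Under $Q$ the angle $\vartheta'$ is uniform and independent of $(r',z')$. Therefore the variables $\hat W_j=\int e^{ij\vartheta}W\,d\mu'$, $j\ge2$, are independent circular complex normal variables, with $E|\hat W_j|^2=E_QA_j^2$.

For $u\ge0$, the $j$-th Fourier coefficient of $\exp(u\cos\vartheta)$ is at least $(u/2)^j/j!$. Since $r\ge1$ on the support of $\mu'$, (5.4) gives

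$$A_j\ge ce^{-r'^2/2}(r'/2)^j/j!\qquad\text{for }|z'|\le1.$$

Restricting the expectation to $j^{1/2}\le r'\le j^{1/2}+1$ shows that $E|\hat W_j|^2\ge(Cj)^{-j}$.

When $TG\ge0$ we have $n^{1/2}|\hat W_j|\le\int TG\,d\mu'\le\mathcal LG$. Splitting according to whether $\mathcal LG>(\log n)^2$ gives, for every $k$,

$$E(e^{-\mathcal LG};\,TG\ge0)\le e^{-(\log n)^2}+\prod_{j=2}^k\frac{(Cj)^j(\log n)^4}n.$$

With $k=\lfloor\log n/\log\log n\rfloor$, the logarithm of the product is $-\{\frac12+o(1)\}(\log n)^2/\log\log n$. By (3.2), the determinant in (2.3) is bounded except on an event whose contribution is $O(e^{-n/2})$. These estimates are uniform on $B$. Theorem 2.2 and (5.5) now give the upper bound.

*Step* 4: *the lower bound.* The functions $V_x$ are entire in $\beta$, and are bounded on compact subsets of $\mathbb C^3$ uniformly in $x$ and $b\in B$. Expand $W$ in its Taylor series. By Cauchy's estimates, the term with multi-index $\alpha$ has norm $|g_\alpha|$, where the $g_\alpha$ are centred and jointly normal with standard deviations at most $C4^{-|\alpha|}$. Since $\sum_\alpha2^{-|\alpha|}=8$, (F1) gives

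$$P(\|W\|\le n^{-1/2})\ge\prod_\alpha P\big(|g_\alpha|\le\tfrac18n^{-1/2}2^{-|\alpha|}\big)\ge\exp\{-C(\log n)^4\}.$$

By Proposition 3.2, $K_n$ satisfies a bound of the same form. By Proposition 3.1(iv), $I\le J+C/n$ on a subset of $B$ of volume at least $cn^{-3}$. Theorem 2.2 and (5.5) complete the proof. □

## 6. The tilting argument

We can now decide when Field's formula describes the global minimiser. For $b\in\Omega^*$, let $\zeta^\circ$ minimise $E\exp\{\zeta\cdot\psi_b(X)\}$; it exists by (3.4). Write $e^{-I^\circ(b)}$ for the minimum and $Q^\circ$ for the tilted distribution. Let $m^\circ$ and $\Sigma^\circ$ be the mean contrast and the score covariance under $Q^\circ$. Field's approximation, in the form given by Jensen and Wood ((1998), Section 6), is

$$f_n^\circ(b)=\Big(\frac n{2\pi}\Big)^{p/2}(\det\Sigma^\circ)^{-1/2}\,e^{-nI^\circ(b)}\,|\det\nabla^2m^\circ(b)|.$$

**COROLLARY 6.1.** *Suppose that* (A1)–(A6) *hold, that $b\in\Omega^*$, and that $\nabla^2m^\circ(b)$ is non-singular. Then $f_n(b)/f_n^\circ(b)\to1$ if and only if $b$ is the unique minimiser of $m^\circ$ on $\Omega$. If $b$ is not a minimiser, the ratio is exponentially small.*

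PROOF. Clearly $I^\circ(b)\le I(b)$. If $b$ does not minimise $m^\circ$, then Field's tilt does not attain (2.2), by Proposition 3.1(ii). So $I^\circ(b)<I(b)$, and the ratio is exponentially small because $K_n$ is bounded.

If $b$ minimises $m^\circ$, Proposition 3.1(iii) gives $I(b)\le\mathrm{KL}(Q^\circ|P)=I^\circ(b)$. Field's tilt is then optimal, so $m=m^\circ$ and $\mathcal AG=0$. Theorem 2.2 becomes

$$f_n(b)/f_n^\circ(b)=P(n^{1/2}Tm+TW\ge0)+O(n^{-\kappa}).$$

If the minimum is unique, then $Tm\ge cq$ and the probability tends to one. If $\beta$ is a second minimiser, then $TW(\beta)$ is a non-degenerate centred normal variable by Lemma 4.1, and the probability is at most $1/2$. □

The criterion uses only the tilt which Field's method already computes. When it fails, (2.4) gives the correct approximation.
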